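# Euclidean and Riemannian Condition Numbers: When the Curvature of a Finite Sum Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a finite sum of geodesically convex functions can be moved to a better geometry, by changing the variables, the metric or the dimension, while its terms stay convex. We show that a threshold governs the answer. On a small ball of radius $r$ in any manifold with curvature of magnitude $K$, the worst-case relation between the Riemannian condition number $\kappa$ and the best Euclidean condition number $\kappa'$ is $1/\kappa'=1/\kappa-\Theta(Kr^2)$, with absolute constants. Hence a convex Euclidean reformulation need not exist once $\kappa Kr^2$ exceeds a constant. On irreducible symmetric spaces of noncompact type we prove more. Far above the threshold, there are sums for which every convex reformulation, on any manifold of any dimension, retains a $1-o(1)$ fraction of the curvature. We then show that the affine-invariant metric is asymptotically optimal for the Riemannian centroid, in both condition number and curvature. Up to scaling, it is also the only metric that makes all the losses of Tyler's estimator, or of operator scaling, geodesically convex.

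**Keywords:** Geodesic Convexity · Condition Number · Riemannian Manifold.

## 1 Introduction

Many estimation problems have a parameter on a Riemannian manifold $\mathcal M$ and one loss for each data point. They take the form

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

In the Riemannian centroid problem, robust covariance estimation [20] and operator scaling [3], every loss is convex along the geodesics of a negatively curved metric. Convergence bounds for such sums involve the condition number $\kappa$ and a curvature constant $\zeta$ [23]. For example, the bounds given for RSVRG [22] and MASAGA [1] are $\mathcal O((n+\zeta\kappa^2)\log\frac1\epsilon)$, while SAGA needs $\mathcal O((n+\kappa)\log\frac1\epsilon)$ iterations on a Euclidean sum of convex terms [7]. Babanezhad *et al.* [1] end their paper by asking how Euclidean and Riemannian condition numbers are related, and how sectional curvature affects the relation.

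Earlier work bears on this question from two sides. One group of results shows that negative curvature makes optimization harder. It obstructs acceleration [9,5] and good barriers [6], and the factor $\zeta$ in the subgradient rate is necessary [4,21]. It also forces $\kappa=\Omega(\zeta)$ on hyperbolic balls [9,5]. These results keep the metric fixed. They leave open whether the same losses are convex in a better geometry.

The second group changes the geometry. It includes Riemannian preconditioning [15], alternative metrics on positive-definite matrices [10], hidden convexity [8] and overparameterization [13]. Vishnoi [19] asks which functions are geodesically convex in some metric. For a single function, curvature can be avoided entirely: a smooth strongly convex function on a complete manifold becomes $f^*+\|y\|^2$ after a change of variables [2, Theorem 1.1]. That change of variables, however, depends on the whole objective and need not keep the individual losses convex.

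In this work we determine when one new geometry can serve all the losses.

- On small balls of every manifold, the worst-case cost of becoming Euclidean is $1/\kappa'=1/\kappa-\Theta(Kr^2)$. The lower bound holds for arbitrary, even discontinuous, maps from convex sets of any dimension (Theorem 1).
- On irreducible symmetric spaces of noncompact type, all of the curvature can be removed well below this threshold. Far above it, essentially none can be removed in the worst case (Theorems 2 and 3).
- For the centroid of well-spread data, no convex reformulation improves $\kappa$ or $\zeta$ by more than a factor $1+o(1)$ (Theorem 4). For Tyler's estimator and for scaling problems, convexity determines the metric (Theorem 5).

The closest earlier results are geometric. Ishihara [12] showed that a smooth map which pulls back *all* germs of convex functions to convex functions is totally geodesic, and Vilms [18] factored totally geodesic maps through Riemannian submersions. Lemma 2 is a quantitative form of their ideas. Finitely many strongly convex losses do not force a map to be totally geodesic, and our task is to compare the remaining freedom with the curvature. The upper bound in Theorem 1 is a standard pullback estimate of the kind studied in [14].

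Section 2 reviews the geometry and defines reformulations. Section 3 proves the threshold, first for Euclidean and then for Riemannian reformulations. Section 4 treats the applications.

## 2 Preliminaries

We first collect the geometric facts that we use, and refer to [11,17] for their proofs. We then define the constants of a problem and of its reformulations.

### 2.1 Riemannian Manifold

We write $R$ for the curvature tensor, so that $\langle R(u,v)v,u\rangle$ is the sectional curvature of an orthonormal pair. In normal coordinates $y$ centered at $x$, the metric $g$ and the Christoffel symbols $\Gamma$ satisfy, for unit $v$,

$$g_y(v,v)=1-\tfrac13\langle R_x(y,v)v,y\rangle+\mathcal O(\|y\|^3),\qquad \Gamma_y(v,v)=\tfrac23R_x(y,v)v+\mathcal O(\|y\|^2).\tag{1}$$

The Hessian operator of $\frac12\mathrm d(x,\cdot)^2$ is $I-\frac13R_x(\cdot,y)y+\mathcal O(\|y\|^3)$. The remainders are locally uniform in $x$. We also use O'Neill's theorem [16]: a lower bound on sectional curvature passes from the total space of a Riemannian submersion to its base.

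**Symmetric spaces.** An *irreducible symmetric space of noncompact type* is a complete, simply connected manifold of dimension at least two with nonpositive curvature and $\nabla R=0$, in which the operators $R(u,v)$ at a point have no common nontrivial invariant subspace. Examples are hyperbolic space and the space $\mathcal P_m$, $m\ge2$, of positive-definite matrices of determinant one with the affine-invariant metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. We always scale such a space so that its least sectional curvature is $-1$.

These spaces are homogeneous, and $\mathrm{Log}_x$ is 1-Lipschitz. Let $\mathrm{Log}_x(a)=tu$ with $\|u\|=1$ and $t>0$. At $x$, the function $\frac12\mathrm d(a,\cdot)^2$ has gradient $-tu$. Its Hessian has the same eigenvectors as $R(\cdot,u)u$, and an eigenvalue $-k^2$ of the latter corresponds to the Hessian eigenvalue

$$tk\coth(tk)\in[1,1+t].\tag{2}$$

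This is read as $1$ when $k=0$, as happens in the direction $u$.

### 2.2 Smoothness and Convexity on Manifold

A $C^2$ function on a geodesically convex open set is convex if $\nabla^2f\succeq0$. It is $\mu$-strongly convex and $L$-smooth if $\mu I\preceq\nabla^2f\preceq LI$. The condition number of a finite sum is $\kappa=L/\mu$, where these bounds hold for every term. Section 4.1 also treats the weaker assumption that only the average is strongly convex.

For a domain of diameter $D$ with sectional curvature at least $-K$, the curvature constant is $\zeta=\sqrt KD\coth(\sqrt KD)$. It lies between $\sqrt KD$ and $1+\sqrt KD$. The product $\sqrt KD$ does not change when the metric is rescaled.

### 2.3 Reformulations

Let $\mathcal X\subseteq\mathcal M$ be open. A *reformulation* is a map $\varphi$ from a space $\mathcal N$ onto $\mathcal X$. Its losses are $h_i=f_i\circ\varphi$, and we call it *convex* if every $h_i$ is convex. Both $\mathcal N$ and $\varphi$ may depend on the data, and $\mathcal N$ may have any finite dimension. We consider two kinds.

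In a *Euclidean reformulation*, $\mathcal N$ is a convex subset of a Euclidean space and $\varphi$ is arbitrary. Its condition number is $\kappa'=L'/\mu'$, where $h_i-\frac{\mu'}2\|\cdot\|^2$ and $\frac{L'}2\|\cdot\|^2-h_i$ are convex for all $i$. We allow $\kappa'=\infty$.

In a *Riemannian reformulation*, $\varphi$ is smooth and $\mathcal N$ is a Riemannian manifold in which any two points are joined by a minimizing geodesic. The manifold has no boundary but need not be complete. We write $\mu',L',\kappa',K',D',\zeta'$ for its constants, with $K'\ge0$. Taking $\varphi$ to be the identity gives a change of metric.

The second fundamental form $S=\nabla d\varphi$ is a symmetric bilinear map, and for $h=f\circ\varphi$ the chain rule reads

$$\nabla^2h(v,v)=\nabla^2f(d\varphi\,v,d\varphi\,v)+\langle\nabla f,S(v,v)\rangle.\tag{3}$$

## 3 Removing Curvature from a Finite Sum

We call a finite sum *$\kappa$-conditioned* if it satisfies the following assumptions:

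1. $\mathcal X$ is the open ball $B(o,r)$, with diameter $D=2r$.
2. Each $f_i$ is $C^2$, with $I\preceq\nabla^2f_i\preceq\kappa I$ on $\mathcal X$.
3. Each $f_i$ has a critical point in $\mathcal X$.

### 3.1 Euclidean Reformulations

**Theorem 1.** *Let $o$ be a point of any Riemannian manifold, and let $K>0$ be the largest absolute value of a sectional curvature at $o$. There is $r_0>0$ such that the following hold for all $r\le r_0$ and all $\kappa\ge2$.*

*(a) If $4\kappa Kr^2<1$, every $\kappa$-conditioned sum has a convex Euclidean reformulation with*
$$1/\kappa'\ge1/\kappa-4Kr^2.$$

*(b) There is a $\kappa$-conditioned sum for which every convex Euclidean reformulation has*
$$1/\kappa'<1/\kappa-10^{-5}Kr^2.$$
*In particular, this sum has no convex Euclidean reformulation if $\kappa Kr^2\ge10^5$.*

*Proof.* Choose $r_0$ so that $Kr^2\le1/25$, the ball $\mathcal X$ is geodesically convex, and normal coordinates at each $x\in\mathcal X$ cover $\mathcal X$. Write $t=\mathrm d(x,\cdot)\le2r$. By (1), we may also assume that the metric in these coordinates and $\nabla^2(t^2/2)$ are within $Kt^2/2$ of the identity, and that $\|\Gamma(v,v)\|\le Kt\|v\|^2$ in Riemannian or coordinate norms. Terms $o(\cdot)$ below refer to $r\to0$ and are uniform in $\kappa$.

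For (a), take $\varphi=\mathrm{Exp}_o$. Assumptions 2 and 3 give $\|\nabla f_i\|\le2\kappa r$. By (3) we can take $\mu'=1-\frac94\kappa Kr^2$ and $L'=\kappa(1+\frac52Kr^2)$. Their ratio is at least $1/\kappa-4Kr^2$.

For (b), we show that a good reformulation sends segments to curves that are almost geodesics, and that midpoints then become inconsistent.

*Test functions.* Let $Z=\bar B(o,r/2)$, $\Lambda=\kappa/(50r)$ and $G=\kappa r/500$. For $x\in Z$ and a unit vector $w$ at $x$, define

$$\alpha_{x,w}=\tfrac12t^2+G\langle w,\mathrm{Log}_x(\cdot)\rangle+\Lambda t^3,\qquad \beta_x=\tfrac\kappa2t^2-\Lambda t^3.$$

The Hessian of $t^3$ is $3t(\nabla^2(t^2/2)+dt\otimes dt)$, which lies between $2tI$ and $7tI$. The Hessian of $\langle w,\mathrm{Log}_x(\cdot)\rangle$ has norm at most $Kt$. Both $Kt^2/2+GKt$ and $\kappa Kt^2/2$ are at most $\kappa Krt\le2\Lambda t$. Therefore

$$I\preceq\nabla^2\alpha_{x,w}\preceq(1+9\Lambda t)I,\qquad(\kappa-9\Lambda t)I\preceq\nabla^2\beta_x\preceq\kappa I.$$

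Since $9\Lambda t\le\kappa/2\le\kappa-1$, Assumption 2 holds. The function $\beta_x$ is critical at $x$. The function $\alpha_{x,w}$ vanishes at $x$ and is positive on the sphere $t=r/3$, so it has a critical point inside that sphere. Thus Assumption 3 holds too.

*Reduction to a triangle.* Let $\rho=\max\{0,1/\kappa-10^{-5}Kr^2\}$. If (b) fails, every finite set of test functions has a convex Euclidean reformulation with $\mu'/L'\ge\rho$. For any two of its losses, $h$ and $h-\rho\tilde h$ are then convex.

Take orthonormal vectors $u_1,u_2$ at $o$ whose plane has curvature $\pm K$. In normal coordinates at $o$, put $a_0=0$ and $a_j=\frac r2u_j$ for $j=1,2$. Restrict $\varphi$ to the convex hull of one preimage of each of these points, and use barycentric coordinates. This gives a map on a fixed triangle $\Delta$. If $\beta_o$ is among the chosen functions, the image lies in $Z$, because $\beta_o$ is increasing in the distance from $o$.

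Convexity inequalities are closed conditions in the compact product space $Z^\Delta$. By the finite intersection property, there is one map $\varphi:\Delta\to Z$ with vertex values $a_0,a_1,a_2$ for which $h$ and $h-\rho\tilde h$ are convex for *all* pairs of test functions.

*Images of segments.* Let $x(\tau)$, $\tau\in[0,1]$, be the image of a segment in $\Delta$. For each $\tau_0$, the function $\beta_{x(\tau_0)}\circ x$ is convex, bounded and nonnegative, and it vanishes at $\tau_0$. Hence $x$ is continuous on $[0,1]$.

Fix an interior $\tau_0$ and an orthonormal basis $e_j$ at $x(\tau_0)$. The functions $\alpha_{x(\tau_0),e_j}$ are local $C^2$ coordinates in which each coordinate of $x$ is convex. So $x$ is locally Lipschitz and $\ddot x$ is a measure. Its singular part $\nu$ satisfies $d\alpha(\nu)\ge0$ for each $\alpha=\alpha_{x(\tau_0),\pm e_j}$. These differentials are close to $\pm Ge_j$, so $\nu=0$ near $\tau_0$. Thus $\dot x$ is locally absolutely continuous.

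At almost every $\tau$ we can therefore differentiate $\alpha_{x(\tau),w}-\rho\beta_{x(\tau)}$ twice along the curve, keeping its center fixed. Convexity gives $(1-\rho\kappa)\|\dot x\|^2+G\langle w,\nabla_\tau\dot x\rangle\ge0$ for every unit $w$. Hence

$$\|\nabla_\tau\dot x\|\le\frac{1-\rho\kappa}{G}\|\dot x\|^2\le\frac{Kr}{200}\|\dot x\|^2.\tag{4}$$

*Midpoints.* Work in normal coordinates at $o$, and let $a=x(0)$ and $b=x(1)$. By (1) and (4), $\|\ddot x\|\le Kr\|\dot x\|^2$. Either the curve is constant or its speed never vanishes. In the second case its direction and the logarithm of its speed change by at most $Kr$ per unit length.

An arc of length $2r$ would turn by at most $0.08$ and have a chord longer than $r$, which is impossible in $Z$. So the length is at most $2r$. It follows that $\dot x=b-a+o(r)$ and $x=a+\tau(b-a)+o(r)$. Substituting into (1) and (4) gives

$$\big\|\ddot x+\tfrac23R(a,b)(b-a)\big\|\le\big(\tfrac1{200}+o(1)\big)Kr^3.$$

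Put $E(a,b)=\frac1{12}R(a,b)(b-a)$. Integrating twice, we obtain

$$\Big\|x(\tfrac12)-\frac{a+b}2-E(a,b)\Big\|\le\delta:=\big(\tfrac1{1600}+o(1)\big)Kr^3.\tag{5}$$

The point $(\frac12,\frac14,\frac14)$ of $\Delta$ is a midpoint in two ways. It is the midpoint of the median from the vertex mapped to $a_0$, and it is the midpoint of the segment joining the midpoints of the two edges at that vertex. Note that $E(0,\cdot)=0$ and that $E$ is homogeneous of degree three. By (5), the image of this point is within $\frac32\delta$ and $2\delta+o(r^3)$, respectively, of

$$\frac{a_1+a_2}4+\frac12E(a_1,a_2)\qquad\text{and}\qquad\frac{a_1+a_2}4+\frac18E(a_1,a_2).$$

Since $|\langle E(a_1,a_2),u_1\rangle|=Kr^3/96$, we get $\frac1{256}\le\frac{3.5}{1600}+o(1)$. This is false for small $r$. ∎

The constants $4$ and $10^{-5}$ do not depend on the manifold or on either dimension. The theorem applies to positive curvature as well, including the sphere and the Grassmann manifold.

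### 3.2 Riemannian Reformulations

Above the threshold, one might still hope to remove most of the curvature. To rule this out, we isolate a property of the losses that controls the last term of (3).

**Definition 1.** A family of $C^2$ functions is *$c$-rigid* at $x$ if, for all tangent vectors $p,q$ at $x$,

$$\nabla^2f(p,p)+\langle\nabla f,q\rangle\ge0\ \text{ for every }f\text{ in the family}\quad\Longrightarrow\quad\|q\|\le c\|p\|^2.$$

**Lemma 1.** *If a family is $c$-rigid on a compact set and $c'>c$, then a finite subfamily is $c'$-rigid there.*

*Proof.* The triples $(x,p,q)$ with $\|q\|=1$ and $c'\|p\|^2\le1$ form a compact set. At each triple, some $f$ has $\nabla^2f(p,p)+\langle\nabla f,q\rangle<0$. This condition is open, so finitely many functions suffice. Any pair with $\|q\|>c'\|p\|^2$ is brought into this set by a rescaling $(p,q)\mapsto(\lambda p,\lambda^2q)$. ∎

**Lemma 2.** *Let $\varphi$ be a convex Riemannian reformulation of a family that is $c$-rigid on an open set $U\subseteq\mathcal X$. Over $U$ we have*

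$$\|S(v,w)\|\le c\,\|d\varphi\,v\|\,\|d\varphi\,w\|.\tag{6}$$

*The operator $Q=d\varphi_y\,d\varphi_y^*$ is positive definite and depends only on $\varphi(y)\in U$. It satisfies $\|\nabla_uQ\|\le2c\|Q\|\|u\|$, and $\varphi$ is a Riemannian submersion over $U$ for the metric $\tilde g=\langle Q^{-1}\cdot,\cdot\rangle$.*

*Proof.* Convexity, (3) and rigidity give (6) for $v=w$. Polarization gives $\|S(v,w)\|\le\frac c2(\|d\varphi\,v\|^2+\|d\varphi\,w\|^2)$. Replacing $(v,w)$ by $(\lambda v,w/\lambda)$ and taking the infimum over $\lambda$ gives (6).

Let $x=\varphi(y)\in U$. Rigidity with $p=0$ shows that the convex hull of the gradients at $x$ contains a neighborhood of zero. Finitely many functions $f_1,\dots,f_k$ already have this property.

Suppose that $\xi\ne0$ is orthogonal to the image of $d\varphi_y$. After scaling, $\xi$ is a convex combination $\sum\lambda_i\nabla f_i(x)$. Then $y$ is a critical point, and hence a minimizer, of the convex function $\sum\lambda_ih_i$. Since $\varphi$ is onto, $x$ minimizes $\sum\lambda_if_i$ on the open set $\mathcal X$. This gives $\xi=0$, a contradiction. So $d\varphi_y$ is onto and $Q\succ0$.

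Next we show that the fiber over $x$ is connected. Choose weights $\lambda_i>0$ with $\sum\lambda_i\nabla f_i(x)=0$, and let $\gamma$ be a geodesic between two points of the fiber. Both ends minimize $\sum\lambda_ih_i$, while convexity gives $h_i\circ\gamma\le f_i(x)$. Hence $h_i\circ\gamma=f_i(x)$ for every $i$. The map $(f_1,\dots,f_k)$ is an immersion at $x$, so it is injective near $x$. By continuity, $\varphi\circ\gamma$ is constant.

Finally, let $y(\tau)$ be a curve over $U$, and let $\xi$ be parallel along its image. By (6),

$$\Big|\frac d{d\tau}\langle Q\xi,\xi\rangle\Big|=2\,|\langle\xi,S(\dot y,d\varphi^*\xi)\rangle|\le2c\,\|Q\|\,\|d\varphi\,\dot y\|\,\|\xi\|^2.$$

Thus $Q$ is constant on fibers. Local sections of $\varphi$ show that it is smooth on $U$ and obeys the derivative bound. A vector orthogonal to a fiber has the form $v=d\varphi^*\xi$, and $\|v\|^2=\langle Q\xi,\xi\rangle=\tilde g(d\varphi\,v,d\varphi\,v)$. ∎

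The lemma says that $Q$ varies slowly, but $Q$ could still be very anisotropic, as a Euclidean preconditioner can be. The next theorem shows that curvature forbids this. From now on, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $\mathcal M$.

**Theorem 2.** *Let $\mathcal M$ be an irreducible symmetric space of noncompact type. Suppose that the losses are $c$-rigid on $B(x,\ell)\subseteq\mathcal X$, where $\ell\le1$. For every convex Riemannian reformulation, with $\sigma=\|Q(x)\|$,*

$$Q(x)\succeq(1-Cc/\ell)\,\sigma I\qquad\text{and}\qquad K'\ge(1-Cc/\ell)\,\sigma.$$

*Proof.* Put $\varepsilon=c/\ell$. We may assume that $\varepsilon$ is small, since otherwise the claims are trivial for large $C$. Rescaling the metric of $\mathcal N$ scales $Q$ and $K'$ equally, so we take $\sigma=1$. By Lemma 2, $\|Q\|\le e^{2c\ell}$ and $\nabla Q=\mathcal O(c)$ on the ball.

Choose an orthonormal basis $e_i$ at $x$ such that $e_1,e_2$ span a plane of curvature $-1$. Extend it by parallel transport along the geodesics from $x$. In this frame, $\nabla e_i=\mathcal O(1)$, the components of $R$ are constant, and $Q=Q(x)+\mathcal O(\varepsilon)$.

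We have no pointwise control of second derivatives of $Q$, so we average them. Fix a smooth probability density $\omega$ with compact support in the ball and $\int\|\nabla\omega\|=\mathcal O(1/\ell)$. If a smooth tensor field $T$ is $\mathcal O(c)$, integration by parts shows that

$$\text{every component of }\nabla T\text{ has }\omega\text{-average }\mathcal O(\varepsilon).\tag{7}$$

Indeed, such a component equals $e_i(T_J)+\mathcal O(c)$ for a component $T_J$ of $T$, and $\int\omega\,e_i(T_J)=-\int T_J\operatorname{div}(\omega e_i)$.

Apply (7) to $\nabla Q$ in the Ricci identity

$$\nabla^2_{e_i,e_j}Q-\nabla^2_{e_j,e_i}Q=[R(e_i,e_j),Q].$$

We obtain $[R_x(e_i,e_j),Q(x)]=\mathcal O(\varepsilon)$ for all $i,j$. By irreducibility, the linear map $A\mapsto([R_x(e_i,e_j),A])_{i,j}$ on symmetric operators has kernel $\mathbb RI$. So $Q(x)$ is within $\mathcal O(\varepsilon)$ of a multiple of $I$. It is positive and has norm one, and hence $Q=I+\mathcal O(\varepsilon)$ on the ball. This proves the first claim.

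We now have $\tilde g=g+\mathcal O(\varepsilon)$ and $\nabla\tilde g=\mathcal O(c)$. By the Koszul formula, the difference $T=\tilde\nabla-\nabla$ of the two connections is $\mathcal O(c)$. Their curvatures satisfy

$$\tilde R(u,v)=R(u,v)+(\nabla_uT)_v-(\nabla_vT)_u+[T_u,T_v].$$

Lowering an index of $T$ with $\tilde g$ commutes with $\nabla$ up to $\mathcal O(c^2)$. So (7) shows that $\tilde g(\tilde R(e_1,e_2)e_2,e_1)$ has average $-1+\mathcal O(\varepsilon)$. At some point, $\tilde g$ therefore has a sectional curvature of at most $-1+\mathcal O(\varepsilon)$. By O'Neill's theorem, this curvature is at least $-K'$. ∎

When $Cc<\ell$, the theorem excludes every $\mathcal N$ of nonnegative curvature. It also bounds the scale-free quantity that enters $\zeta'$.

**Corollary 1.** *In the same setting, suppose that the losses include $\frac12\mathrm d(o,\cdot)^2$ and are $c$-rigid on $B(o,r_1+\ell)\subseteq\mathcal X$. Then $\sqrt{K'}D'\ge(1-Cc/\ell)\,2r_1$.*

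*Proof.* Assume that $Cc<\ell$. Take two opposite points at distance $r_1$ from $o$, and join preimages of them by a minimizing geodesic. Since $\mathrm d(o,\varphi(\cdot))^2$ is convex, the image of this geodesic stays in $\bar B(o,r_1)$. There, Theorem 2 gives $\|d\varphi\|^2\le K'/(1-Cc/\ell)$. The image has length at least $2r_1$, and the geodesic has length at most $D'$. ∎

We can now describe both sides of the threshold, for balls of every radius.

**Theorem 3.** *Let $\mathcal M$ be an irreducible symmetric space of noncompact type. Let $r>0$, $\kappa\ge2\zeta$ and $\theta=\kappa\min\{r,1\}^2$.*

*(a) If $\theta\le1/C$, every $\kappa$-conditioned sum has a convex Riemannian reformulation with $\mathcal N$ flat and $\kappa'\le(1+C\theta)\kappa$.*

*(b) There is a $\kappa$-conditioned sum for which every convex Riemannian reformulation has*
$$\sqrt{K'}D'\ge(1-C\theta^{-1/4})\,D.$$

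*Proof.* If $\theta$ is small, so is $r$. Part (a) then follows from the choice $\varphi=\mathrm{Exp}_o$ in Theorem 1(a).

For (b), we may assume that $\theta\ge4^4$. Put $\bar r=\min\{r,1\}$, $s=\bar r\theta^{-1/4}$ and $Z=\bar B(o,r-2s)$. For $x\in Z$, write $t=\mathrm d(x,\cdot)$ as before.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=6\min\{t,(2-t)_+\}$. Then $\psi(t)=t^3$ for $t\le1$. By (2), $0\preceq\nabla^2\psi(t)\preceq8\min\{t,1\}I$, and $\nabla^2\psi(t)\succeq3tI$ for $t\le1$.

Fix a smooth cutoff $0\le\chi\le1$ that equals one near $0$ and vanishes on $[1,\infty)$. For unit $w$, the Hessian of $\chi(t)\langle w,\mathrm{Log}_x(\cdot)\rangle$ vanishes at $x$. So it has norm at most $t/\eta$, for some $\eta\in(0,\frac12]$ that depends only on $\mathcal M$. Let

$$\alpha_{x,w}=\tfrac12t^2+\frac{\kappa}{36\bar r}\Big(\psi(t)+\eta s^2\chi(t)\langle w,\mathrm{Log}_x(\cdot)\rangle\Big).$$

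The Hessian of the term in parentheses lies between $0$ and $18\bar rI$ on $\mathcal X$. Hence $I\preceq\nabla^2\alpha_{x,w}\preceq(\zeta+\kappa/2)I\preceq\kappa I$. The function vanishes at $x$ and is positive on the sphere $t=s$, so it has a critical point in $\mathcal X$.

At $x$, its Hessian is $I$ and its gradient is $Gw$, with $G=\eta\kappa s^2/(36\bar r)$. The family of all $\alpha_{x,w}$ is therefore $(1/G)$-rigid on $Z$. By Lemma 1, a finite subfamily is $c$-rigid with $c=2/G$. Add $\frac12\mathrm d(o,\cdot)^2$ to it, and apply Corollary 1 with $\ell=s$ and $r_1=r-3s$. We have $c/\ell=72\theta^{-1/4}/\eta$ and $r_1\ge(1-3\theta^{-1/4})r$, which proves (b). ∎

The original geometry has $\sqrt KD=D$, so the leading constant in (b) is sharp.

## 4 Applications: Centroids and Covariance Estimation

The sums in Section 3 were built to be rigid. We now show that standard losses are rigid as well.

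### 4.1 The Riemannian Centroid

The centroid, or Karcher mean, of a finite set $A\subset\mathcal X=B(o,r)$ minimizes the average of the losses $f_a=\frac12\mathrm d(a,\cdot)^2$. By (2), the condition number in the original metric is at most $\zeta=2r\coth(2r)$. We call $A$ *1-dense* in a set if every point of that set is within distance one of $A$.

**Theorem 4.** *Let $\mathcal M$ be an irreducible symmetric space of noncompact type.*

*(a) If $A$ contains $o$ and is 1-dense in $\mathcal X$, every convex Riemannian reformulation of the centroid problem has*
$$\kappa'\ge(1-Cr^{-1/3})\,\zeta\qquad\text{and}\qquad\zeta'\ge(1-Cr^{-1/3})\,\zeta.$$

*(b) For each $\epsilon>0$ there is $n_0$ such that, for all large $r$, some set of at most $n_0$ points forces $\kappa'\ge(1-\epsilon)\zeta$ and $\zeta'\ge(\frac12-\epsilon)\zeta$.*

*Proof.* First we prove rigidity. Let $s\ge4$, and suppose that $A$ is 1-dense in $B(x,2s)$. We claim that the losses are $c$-rigid at $x$ with $c=8/\sqrt s$.

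Let $(p,q)$ satisfy the inequalities of Definition 1, with $q\ne0$. For every $\xi$ with $\|\xi\|<2s$, some $a\in A$ has $\|\mathrm{Log}_x(a)-\xi\|\le1$, because $\mathrm{Log}_x$ is 1-Lipschitz. If $p=0$, the choice $\xi=sq/\|q\|$ gives $\langle\nabla f_a,q\rangle<0$, a contradiction. So we may rescale to $\|p\|=1$ and choose the sign of $p$ so that $\langle p,q\rangle\ge0$.

Take $\xi=sp+\sqrt s\,q/\|q\|$, and put $z=\mathrm{Log}_x(a)$ for the corresponding $a$. Then $\|z\|\ge s-1$, and the component $z^\perp$ orthogonal to $p$ has norm at most $\sqrt s+1$. By (2),

$$(\sqrt s-1)\|q\|\le\langle z,q\rangle\le\nabla^2f_a(p,p)\le1+\frac{\|z^\perp\|^2}{\|z\|}\le1+\frac{(\sqrt s+1)^2}{s-1}\le4.$$

This proves the claim.

For (a), we may assume that $r$ is large. Take $s=r^{2/3}$ and $r_1=r-2s-1$. The losses are $c$-rigid on $B(o,r_1+1)$ with $c=8r^{-1/3}$. Corollary 1 with $\ell=1$ gives the bound on $\zeta'$.

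To bound $\kappa'$, take a geodesic through $o$ that is tangent to a plane of curvature $-1$. Let $x$ and $x^-$ be its two points at distance $r_1$ from $o$. Choose $a\in A$ within distance one of $x^-$, so that $t=\mathrm d(x,a)\ge2r_1-1$. The direction of $\mathrm{Log}_x(a)$ is within $\mathcal O(1/r)$ of the direction toward $x^-$. Since $R$ is parallel, (2) gives a unit vector $p$ at $x$ with

$$\nabla^2f_a(p,p)\ge(1-\mathcal O(1/r))\,t.$$

Let $\varphi(y)=x$, $\sigma=\|Q(x)\|$ and $v=d\varphi_y^*Q^{-1}p$. Then $d\varphi\,v=p$, and Theorem 2 gives $\|v\|^2\le1/((1-Cc)\sigma)$. By (3) and (6),

$$L'\ge\frac{\nabla^2h_a(v,v)}{\|v\|^2}\ge\big(1-\mathcal O(c+1/r)\big)\,\sigma t.$$

On the other hand, $h_a(y)=t^2/2$ and $\min h_a=0$. Strong convexity gives

$$\mu't^2\le\|\nabla h_a(y)\|^2\le\sigma t^2.\tag{8}$$

Hence $\kappa'\ge(1-\mathcal O(c+1/r))\,t$, which completes (a).

For (b), fix $s$ large in terms of $\epsilon$, and define $r_1,x,x^-$ as above. Let $A$ consist of $a=x^-$ and a 1-dense subset of $B(x,2s+1)$. Its size can be chosen independently of $r$. The losses are $c$-rigid on $B(x,1)$, so the proof of the bound on $\kappa'$ is unchanged. Convexity also gives $t^2/2\le\|\nabla h_a(y)\|D'\le\sqrt\sigma\,tD'$. Together with $K'\ge(1-Cc)\sigma$, this yields $\sqrt{K'}D'\ge(1-Cc)\,t/2$. ∎

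Strong convexity was used only in (8). If the point $a$ is repeated often enough, the average $f$ satisfies $\|\nabla f(x)\|^2\le2(1+1/r)(f(x)-\min f)$. We can then apply (8) to $f\circ\varphi$ at the cost of a factor $1+1/r$. For such data, the bounds also hold when $\mu'$ is the strong convexity constant of the average.

The assumptions of [1,22] go further and allow nonconvex terms. A standard packing argument shows that removing curvature is expensive in that setting too.

**Proposition 1.** *Let $A$ be 1-dense in $\mathcal X$, with $r\ge C$. Consider a Riemannian reformulation of dimension $d'$ in which $\nabla^2h_a\preceq L'I$ for all $a$, and only the average is assumed $\mu'$-strongly convex. Then*

$$\big(8r\sqrt{\kappa'}\big)^{d'}e^{(d'-1)\sqrt{K'}D'}\ge\operatorname{vol}(\mathcal X)/C.$$

*Proof.* A maximal 1-separated subset of $A$ is 2-dense, so it has at least $\operatorname{vol}(\mathcal X)/C$ points. Choose a preimage $y_a$ of each. Since $y_a$ minimizes $h_a$, distinct points satisfy $\frac12\le h_a(y_b)\le\frac{L'}2\mathrm d(y_a,y_b)^2$. The open balls of radius $\delta=1/(2\sqrt{L'})$ around these preimages are therefore disjoint.

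The average takes values in $[0,2r^2]$. Strong convexity at midpoints gives $D'\le4r/\sqrt{\mu'}$, and so $D'/\delta\le8r\sqrt{\kappa'}$. The Bishop–Gromov inequality [17] applies because points of $\mathcal N$ are joined by minimizing geodesics. It shows that each ball holds at least a fraction $(\delta/D')^{d'}e^{-(d'-1)\sqrt{K'}D'}$ of the volume of $\mathcal N$. ∎

In $d$-dimensional hyperbolic space, a flat reformulation thus has $\kappa'\ge e^{2(d-1)r/d'}/(Cr^2)$, while the original condition number is at most $2r+1$.

### 4.2 Covariance Estimation and Scaling

The inverse of Tyler's scatter estimator minimizes an average of losses $f_z(X)=\log(z^\top Xz)$ over $\mathcal P_m$ [20]. The objectives of operator and tensor scaling [3], over the reals, are the same functions evaluated at Kronecker products:

$$f_z(X_1,\dots,X_j)=\log\big(z^\top(X_1\otimes\dots\otimes X_j\otimes I_k)\,z\big),\qquad z\ne0.$$

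**Theorem 5.** *Let $\mathcal X$ be any connected open subset of $\mathcal P_{m_1}\times\dots\times\mathcal P_{m_j}$.*

*(a) If a Riemannian reformulation makes every $f_z$ convex, it is a Riemannian submersion onto $\mathcal X$ after the metric of each factor is multiplied by a constant. In particular, these rescaled affine-invariant metrics are the only metrics on $\mathcal X$ for which every $f_z$ has a positive semidefinite Hessian.*

*(b) If $j=1$, $\mathcal X$ is a ball and $\epsilon>0$, there is a finite sample for which every convex Riemannian reformulation has $\sqrt{K'}D'\ge(1-\epsilon)D$.*

*Proof.* We show that the family $\{f_z\}$ is 0-rigid on $\mathcal P_m$. Congruences of determinant one act transitively by isometries and permute the family, so it suffices to work at the identity. There $p$ and $q$ are traceless symmetric matrices. For unit $z$, the inequalities of Definition 1 read

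$$\Phi(z):=V(z)+z^\top qz\ge0,\qquad V(z)=z^\top p^2z-(z^\top pz)^2\ge0.$$

Let $z_1,\dots,z_m$ be an orthonormal eigenbasis of $p$. Then $V(z_i)=0$, so $z_i^\top qz_i\ge0$. These numbers sum to $\operatorname{tr}q=0$, and hence all vanish. Thus $z_i$ minimizes both $\Phi$ and $V$ on the sphere, and is a critical point of their difference $z^\top qz$. It follows that $qz_i=(z_i^\top qz_i)z_i=0$ for all $i$, so $q=0$.

The Kronecker product is an immersion that sends geodesics to geodesics. So the family is 0-rigid on the product as well. By Lemma 2, $Q$ is parallel, and it therefore commutes with all curvature operators. The curvature operators of one factor act irreducibly on that factor and vanish on the others. Hence $Q$ is a constant multiple of the identity on each factor. This proves the first statement of (a). For the second, apply it on small convex balls of the given metric and use connectedness.

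For (b), Lemma 1 gives, for any $c>0$, a finite sample that is $c$-rigid on $\mathcal X$. Put $\sigma=\|Q(o)\|$. Lemma 2 gives $\|Q\|\le e^{2cr}\sigma$ on $\mathcal X$, and so $D\le e^{cr}\sqrt\sigma\,D'$. Theorem 2 gives $K'\ge(1-Cc/\min\{r,1\})\sigma$. Taking $c$ small proves (b). ∎

## 5 Conclusion

We related the Euclidean and Riemannian condition numbers of a finite sum and located the threshold $\kappa Kr^2\asymp1$ at which curvature stops being removable. Far above it, on irreducible symmetric spaces of noncompact type, there are sums whose convex reformulations all retain essentially the full curvature. For centroids, Tyler's estimator and scaling problems, the losses themselves force the affine-invariant geometry.

Our results concern reformulations that preserve the losses, and do not cover relaxations or surrogate losses. The sums in Theorems 1(b), 3(b) and 5(b) come from compactness, and we have not bounded their number of terms. The constant in Theorem 2 depends on the symmetric space, and it would be useful to know how it grows with $m$ on $\mathcal P_m$.

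## References

1. Babanezhad, R., Laradji, I.H., Shafaei, A., Schmidt, M.: MASAGA: A linearly-convergent stochastic first-order method for optimization on manifolds. In: ECML PKDD (2018)
2. Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972 (2026)
3. Bürgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M., Wigderson, A.: Towards a theory of non-commutative optimization: Geodesic 1st and 2nd order methods for moment maps and polytopes. In: FOCS (2019)
4. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
5. Criscitiello, C., Boumal, N.: Curvature and complexity: Better lower bounds for geodesically convex optimization. In: Conference on Learning Theory (2023)
6. Criscitiello, C., Nieuwboer, H., Walter, M.: Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319 (2026)
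7. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In: Advances in Neural Information Processing Systems (2014)
8. Fatkhullin, I., He, N., Hu, Y.: Stochastic optimization under hidden convexity. arXiv:2401.00108 (2024)
9. Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. In: Advances in Neural Information Processing Systems (2021)
10. Han, A., Mishra, B., Jawanpuria, P., Gao, J.: On Riemannian optimization over positive definite matrices with the Bures–Wasserstein geometry. In: Advances in Neural Information Processing Systems (2021)
11. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press (1978)
12. Ishihara, T.: A mapping of Riemannian manifolds which preserves harmonic functions. Journal of Mathematics of Kyoto University **19**(2), 215–229 (1979)
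13. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Mathematical Programming (2025)
14. Lezcano-Casado, M.: Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517 (2020)
15. Mishra, B., Sepulchre, R.: Riemannian preconditioning. SIAM Journal on Optimization **26**(1), 635–660 (2016)
16. O'Neill, B.: The fundamental equations of a submersion. Michigan Mathematical Journal **13**, 459–469 (1966)
17. Petersen, P.: Riemannian Geometry. Springer (2006)
18. Vilms, J.: Totally geodesic maps. Journal of Differential Geometry **4**, 73–79 (1970)
19. Vishnoi, N.K.: Geodesic convex optimization: Differentiation on manifolds, geodesics, and convexity. arXiv:1806.06373 (2018)
20. Wiesel, A.: Geodesic convexity and covariance estimation. IEEE Transactions on Signal Processing **60**(12), 6182–6189 (2012)
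21. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184 (2026)
22. Zhang, H., Reddi, S.J., Sra, S.: Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In: Advances in Neural Information Processing Systems (2016)
23. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: Conference on Learning Theory (2016)
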